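# Private Rectangle Queries from One Partition Lemma, Used Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Dwork, Naor, Reingold and Rothblum on rectangle queries with pure differential privacy, with the same error and running time. Their bounds for interval queries and continual counting follow from the same construction.

The proof rests on a partition mechanism that draws one random number per segment. Its privacy can be read off a formula, and it skips empty stretches of the universe with a single division. We use it first to shrink the universe, and again to choose which counts to store. The second use replaces the pruned multi-dimensional tree of the original proof.

## 1 Introduction

A differentially private analysis publishes statistics whose distribution barely depends on any one person's record [DMNS06]. We study how accurately, and how quickly, such an analysis can count the records in axis-parallel rectangles. Dwork, Naor, Reingold and Rothblum [DNRR15] showed that, even under the strict (pure) form of the guarantee, the error need only grow logarithmically with the size of the universe. Our aim is a simpler proof of their result.

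A database $x$ is a multiset of items. The *weight* $x(S)$ of a set $S$ is the number of items in $S$, counted with multiplicity. Two databases are *adjacent* if one is obtained from the other by adding an item.

**Definition 1.1 (Pure Differential Privacy [DMNS06]).** *A mechanism $\mathcal A$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\Pr[\mathcal A(x)\in E]\le e^{\varepsilon}\Pr[\mathcal A(x')\in E]$ for all adjacent $x,x'$ and all events $E$.*

Changing an item is a removal followed by an addition. Halving $\varepsilon$ therefore gives the same asymptotic bounds for databases that differ in one row.

We use only the following basic facts about privacy (see [DR14]).

- Post-processing preserves privacy.
- Privacy parameters add under adaptive composition.
- If one item changes a vector by at most $\Delta$ in $\ell_1$ norm, then adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to its entries is $\varepsilon$-DP. Here $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$.

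Throughout, $n$ is a public upper bound on the number of items, intervals of the universe consist of integers, and $\log$ has base 2. The parameter $\varepsilon>0$ is arbitrary. To keep logarithms away from zero, we take $n\ge4$, $D\ge2$ and $0<\beta\le1/2$. As in [DNRR15], noise is real-valued. Running times count random draws and arithmetic operations, including exponentials and rounding.

### 1.1 Private Release of Rectangle and Interval Counts

*Rectangle Queries.* Items lie in $[1,D]^c$, and a query asks for $x(R)$, where $R$ is a product of $c$ intervals. The mechanism publishes a synopsis from which every query can be answered. The main theorem of [DNRR15] is the following.

**Theorem 1.2 (Rectangles; [DNRR15, Theorem 1.3]).** *There is an $\varepsilon$-DP mechanism whose synopsis, with probability at least $1-\beta$, answers all rectangle queries over $[1,D]^c$ with error*
$$O\left(\frac{c^2\log D+(\log n)^{O(c)}\log(1/\beta)}{\varepsilon}\right).$$
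*Building the synopsis and answering a query take time $n\cdot\mathrm{poly}(\log^c n,\log D,\log(1/\varepsilon),\log(1/\beta))$.*

We keep the outline of [DNRR15], which is to partition each axis and then add up noisy counts of dyadic boxes in the resulting grid. There are about $n^c$ such boxes, too many to store. The original proof arranges them in a tree of trees and prunes it by a noisy threshold, which calls for further arguments about error and size.

Our observation is that the partition mechanism already does this job. It places few cuts, and it leaves little weight in any interval that contains no cut. A single position is an interval, so *every heavy position is a cut*. We therefore write the boxes in a row, partition the row, and store noisy counts only at the cuts. No pruning procedure or concentration inequality is needed.

*Sharper Bounds and Interval Queries.* Storing every box instead recovers the two other query bounds of [DNRR15].

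**Theorem 1.3 (cf. [DNRR15, Theorems 3.3 and 1.2]).** *If running time is unrestricted, the term $(\log n)^{O(c)}\log(1/\beta)$ in Theorem 1.2 can be replaced by $(2\log n)^{1.5c}(c\log n+\log(1/\beta))$. For $c=1$ it can be replaced by $\log n\cdot\log(n/\beta)$, while keeping the running time.*

*Related work: dyadic counts and sparse histograms.* Noisy dyadic counts come from [DNPR10, CSS11]. Used directly on $[1,D]^c$, they give error $(\log D)^{O(c)}$. Our second use of the partition amounts to releasing a sparse histogram, a task with dedicated algorithms [CPST12, BV18]. Pagh and Sejer [PS26] also treat dyadic counts as sparse vectors, and store them in sketches with Gaussian noise. We need none of these algorithms, and we have not seen the partition mechanism used for this purpose.

### 1.2 Counting over a Stream

A continual counter reads $D$ bits and reports an estimate of the running total after each one [DNPR10, CSS11]. The whole sequence of reports must hide any single bit. Our interval mechanism can be run as the bits arrive, which gives the next result.

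**Theorem 1.4 (cf. [DNRR15, Theorem 1.4]).** *For streams with at most $n$ ones there is an $\varepsilon$-DP continual counter such that, with probability at least $1-\beta$, every report has error $O((\log D+\log n\cdot\log(n/\beta))/\varepsilon)$.*

### 1.3 Private Partition with One Draw per Segment

The partition of [DNRR15] scans from left to right and ends a segment when a noisy count passes a noisy threshold, as in the sparse vector technique (see [DR14]). It draws fresh noise at every position. Its privacy is proved by a coupling, and a separate sampling procedure makes it fast. We keep the scan, but compare a *deterministic* running sum with one random threshold.

*Related work: Gumbel noise.* In distribution, each of our segments is a run of the sparse vector technique with Gumbel noise, a variant studied in [CNN23, Dur23]. Formula (1) below, and its use in proving privacy, appear in the work of Durfee [Dur23, Lemmas 3.2 and 3.3]. Here we sample from that formula directly. This makes its derivation a single subtraction, and leaves no noise at individual positions to simulate.

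## 2 Private Partition with One Draw per Segment

*The Mechanism.* The input is a multiset $x$ of positions in $[1,D]$, and $x[s,t]$ denotes the weight of $[s,t]$. The output is a set of positions called *cuts*. Each cut is the last position of a segment, and any positions after the last cut form a final segment. An interval is *cut-free* if it contains no cut.

> **Partition**$(D,n,\varepsilon,\beta)$
>
> Set $M=2D/\beta$ and $s=1$. While $s\le D$ and fewer than $n$ cuts have been made:
>
> 1. Draw a real number $U$ uniformly from $(0,1)$.
> 2. Scan $t=s,s+1,\dots,D$, maintaining the sum
> $$W_t=M+\sum_{i=s}^{t}e^{\varepsilon x[s,i]/2}.$$
> 3. At the first $t$ with $W_t\ge M/U$, cut at $t$ and set $s=t+1$. If there is no such $t$, halt.

**Fig. 1.** The partition mechanism. The decision at $t$ uses no item beyond $t$.

**Theorem 2.1.** *Partition is $\varepsilon$-DP and makes at most $n$ cuts. On an input of at most $n$ items it can be run in $O(n\log n)$ operations, and with probability at least $1-\beta$ every cut-free interval has weight at most $\frac4\varepsilon\ln\frac{2D}{\beta}$.*

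*Proof.* For privacy and accuracy we ignore the limit of $n$ cuts. Imposing it only discards later cuts, which is post-processing, and we will see that on the good event there are none to discard.

*Privacy.* Consider a segment starting at $s$, and put $W_{s-1}=M$. Since $W_t$ increases, the segment is still open after position $t$ exactly when $U<M/W_t$. So it ends with a cut at $t$ with probability
$$\frac{M}{W_{t-1}}-\frac{M}{W_t}=\frac{M\,e^{\varepsilon x[s,t]/2}}{W_{t-1}W_t},\tag{1}$$
and it is never cut with probability $M/W_D$.

The probability of a given output is a product of such fractions, one per segment. An added item affects only the fraction of the segment containing it. It multiplies each exponential, and hence each $W_t$, by a factor between $1$ and $e^{\varepsilon/2}$. The numerator and denominator thus each grow by a factor between $1$ and $e^\varepsilon$, so the mechanism is $\varepsilon$-DP.

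*Accuracy.* Given the cuts before $t$, the probability of a cut at $t$ is $1-W_{t-1}/W_t$. If $x[s,t]=0$, this equals $1/W_t\le1/M$. So, except with probability $D/M=\beta/2$, every cut ends a segment containing an item, and there are at most $n$ cuts.

At most $D$ numbers $U$ are drawn. Except with probability $D/M=\beta/2$, all of them are at least $1/M$. Then any segment still open after position $t$ satisfies
$$e^{\varepsilon x[s,t]/2}<W_t<M/U\le M^2,$$
so $x[s,t]<\frac4\varepsilon\ln M$. Every cut-free interval lies inside such an $[s,t]$.

*Running time.* Sort the items. Until the next occupied position or cut, each step adds the same amount to $W_t$. One division therefore advances the scan to the next cut, the next occupied position, or the end. There are at most $2n+1$ such advances. ∎

*Remark 2.2.* Stating the guarantee for cut-free intervals allows repeated items, which both of our applications need. It also gives the form in [DNRR15, Theorem 1.5]. For $n$ distinct items and $\varepsilon\le1$, each segment has weight at most $1+\frac4\varepsilon\ln\frac{2D}\beta\le\frac5\varepsilon\log\frac D\beta$ on the good event. Merging a final segment of weight zero into its predecessor leaves at most $n$ segments.

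## 3 From Cuts to Rectangles, Intervals and Counting

### 3.1 Rectangle Queries

*Recap: Dyadic Boxes.* Let $H=\lfloor\log n\rfloor+1$, so that $n<2^H\le2n$ and $H\le1.5\log n$. A *dyadic interval* is a set $[i2^j,(i+1)2^j)\subseteq[0,2^H)$ with $0\le j<H$. A *box* is a product of $c$ dyadic intervals. We use three counts.

- There are $N<(4n)^c$ boxes. We number them $1,\dots,N$ lexicographically.
- Each point of $[0,n]^c$ lies in exactly $L=H^c$ boxes.
- Each rectangle in $[0,n]^c$ is a disjoint union of at most $K=(2H)^c$ boxes.

For the last count, split each side of the rectangle into its maximal dyadic intervals and take products. A side has at most two of each length, because among three the middle one could be merged with its sibling.

*The Mechanism.*

1. **Shrink the axes.** For each axis $a$, run Partition$(D,\,n,\,\frac{\varepsilon}{3c},\,\frac{\beta}{3c})$ on the $a$-th coordinates of the items, and publish the cuts. Let $\rho_a(z)\in[0,n]$ be the number of these cuts smaller than $z$. Replace each item $(z_1,\dots,z_c)$ by $(\rho_1(z_1),\dots,\rho_c(z_c))$, and call the new database $y$.
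2. **Choose the boxes.** For each item of $y$, list the numbers of the $L$ boxes containing it. This gives a multiset in $[1,N]$ in which box $B$ occurs $y(B)$ times. Run Partition$(N,\,nL,\,\frac{\varepsilon}{3L},\,\frac\beta3)$ on it, and *keep* the boxes that are cuts.
3. **Add noise.** Publish each kept box $B$ with the estimate $y(B)+\mathrm{Lap}(3L/\varepsilon)$. The estimate of every other box is $0$.

To answer $R=\prod_a[u_a,v_a)$, where $1\le u_a<v_a\le D+1$, form the rounded rectangle $R'=\prod_a[\rho_a(u_a),\rho_a(v_a))$. Split $R'$ into at most $K$ boxes as above, and add their estimates.

**Claim 3.1.** *With probability at least $1-\beta/3$, every rectangle $R$ satisfies*
$$|x(R)-y(R')|\le\frac{24c^2}{\varepsilon}\ln\frac{6cD}{\beta}.$$

*Proof.* By Theorem 2.1 and a union bound, with this probability every cut-free interval on every axis has weight at most $w=\frac{12c}{\varepsilon}\ln\frac{6cD}{\beta}$.

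We have $\rho_a(z)<\rho_a(v)$ exactly when $[z,v)$ contains a cut. For fixed $v$, the comparisons $z<v$ and $\rho_a(z)<\rho_a(v)$ therefore disagree only for $z$ in a cut-free interval ending at $v-1$. This affects at most $w$ items. Membership in a rectangle is decided by $2c$ comparisons, so the counts differ by at most $2cw$. ∎

**Theorem 3.2 (Theorem 1.2, with explicit bounds).** *The mechanism is $\varepsilon$-DP. With probability at least $1-\beta$, every rectangle is answered with error at most*
$$\frac{24c^2}{\varepsilon}\ln\frac{6cD}{\beta}+\frac{12KL}{\varepsilon}\ln\frac{6N}{\beta}.\tag{2}$$
*For every outcome of the coins, building the synopsis takes $O(cnL\log n)$ operations and answering a query takes $O(cK\log n)$.*

*Proof. Privacy.* Step 1 is $\varepsilon/3$-DP by composition. Once its output is fixed, adding an item to $x$ raises $L$ box counts by one each. Step 2 is then $\varepsilon/3$-DP, by applying the privacy guarantee of Theorem 2.1 $L$ times. Given the kept boxes, Step 3 is $\varepsilon/3$-DP by the Laplace mechanism.

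*Accuracy.* Fix the output of Step 1. A box that is not kept is a cut-free interval of length one in $[1,N]$. By Theorem 2.1, except with probability $\beta/3$, all such boxes satisfy
$$y(B)\le\tau:=\frac{12L}{\varepsilon}\ln\frac{6N}{\beta}.$$
The noise of a kept box exceeds $\tau$ in absolute value with probability $e^{-\varepsilon\tau/(3L)}\le\beta/(3N)$. So, except with probability $2\beta/3$, the estimate of every box is within $\tau$ of its count. Every answer is then within $K\tau$ of $y(R')$, and Claim 3.1 gives (2).

*Running time.* Step 1 takes $O(cn\log n)$ operations, using binary search to evaluate $\rho_a$. Step 2 lists at most $nL$ numbers, at $O(c)$ operations each. It partitions them in $O(nL\log(nL))=O(cnL\log n)$ operations. Step 3 reads at most $nL$ counts from the sorted list. A query needs $2c$ binary searches among the cuts and at most $K$ among the kept boxes. ∎

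This proves Theorem 1.2. Indeed, $K$, $L$, $c$ and $\ln N$ are all at most $(\log n)^{O(c)}$, so (2) has the required form. All positions and box numbers have $O(\log D+c\log n)$ bits, so the time bound also holds when operations on them are charged by length.

### 3.2 Sharper Bounds and Interval Queries

We now omit Step 2 and keep every box. Privacy and Claim 3.1 are unaffected. What remains is the usual estimate for a sum of Laplace variables, as in [CSS11].

*Proof of Theorem 1.3.* The noise $S$ in an answer is a sum of at most $K$ independent $\mathrm{Lap}(b)$ variables, where $b=3L/\varepsilon$. For $0<\theta\le1/2$,
$$\mathbb E\,e^{\pm\theta S/b}\le(1-\theta^2)^{-K}\le e^{2K\theta^2}.$$
There are at most $(n+1)^{2c}$ rounded rectangles. Put $\Lambda=\ln(6(n+1)^{2c}/\beta)$, which is $O(c\log n+\log(1/\beta))$. By Markov's inequality and a union bound, except with probability $\beta/3$, all answers satisfy
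$$|S|\le b\,(2K\theta+\Lambda/\theta).$$

For general $c$, take $\theta=1/(2\sqrt K)$. Then $|S|\le b\sqrt K\,(1+2\Lambda)$, and
$$b\sqrt K=\frac{3(2H^3)^{c/2}}{\varepsilon}\le\frac{3(2\log n)^{1.5c}}{\varepsilon}.$$

For $c=1$, take $\theta=1/2$. Then $|S|\le\frac{3H}{\varepsilon}(2H+2\Lambda)=O(\log n\cdot\log(n/\beta)/\varepsilon)$. There are fewer than $4n$ boxes, so the synopsis takes $O(n\log n)$ operations.

In both cases, adding the error of Claim 3.1 gives the stated bound. ∎

### 3.3 Counting over a Stream

*Proof of Theorem 1.4.* Regard the positions of the ones as a database in $[1,D]$, so that flipping a bit adds or removes an item. At time $t$, report the answer of the mechanism of Section 3.2 to the interval $[1,t]$. Privacy and accuracy follow from Theorem 1.3.

It remains to check that this answer is available at time $t$. The interval rounds to $[0,r)$, where $r$ is the number of cuts in $[1,t]$, and Partition has already made those cuts. The dyadic intervals inside $[0,r)$ count only items in the first $r$ segments, all of which have arrived. We draw the noise for each dyadic interval when it is first needed and reuse it afterwards. ∎
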